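\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\cex}{c_{\mathsf r}}

\title{The distribution-free price of unknown covariance\\ in multi-fidelity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

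\begin{document}
\maketitle

\begin{abstract}
The benchmark for multi-fidelity Monte Carlo is the multilevel best linear unbiased estimator (MLBLUE), whose weights and sample allocation are computed from an oracle covariance matrix. We determine how close one can come to it when every model run is charged and the outputs are only assumed to have finite variance. With $n$ low-fidelity models, we construct an unbiased estimator that takes no pilot samples and whose mean-squared error is at most $n+1$ times that of the oracle, for every distribution, after an overhead of $n+2$ runs per model. No unbiased procedure has a factor below $n+1-\rho$ if the ratio $\rho$ of the total low-fidelity cost to the high-fidelity cost is at most one. We then find what exploration can add. An asymptotic factor $C$ for each fixed distribution and a worst-case factor $R\ge C$ can be achieved together if $1/C+n/R\le1$, and only if $1/C+(n-\rho)/R\le1$. Biased procedures obey the same lower bounds on the worst-case factor divided by $\ee$. In contrast, the usual pilot-based and explore-then-commit methods have a worst-case factor at least $1/\ee$ times that of single-fidelity Monte Carlo, at every budget.
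\end{abstract}

\section{Introduction}

Many tasks in uncertainty quantification reduce to computing the mean output of an expensive simulation with random inputs. Multi-fidelity Monte Carlo (MC) methods lower the cost by moving part of the work to cheaper, correlated models. Examples are multilevel MC \cite{Giles}, multi-fidelity MC \cite{PWG}, approximate control variates \cite{GGEJ}, and multilevel best linear unbiased estimators (MLBLUEs) \cite{SU,CWW}. Under its optimal allocation, the MLBLUE has the smallest mean-squared error (MSE) of any linear unbiased estimator. It is also minimax among all fixed-allocation estimators when the covariance of the models is known \cite{MultiPPI}.

That covariance is rarely known, and learning it takes runs of the most expensive model. Xu et al.\ \cite{Xu} treated the division of a budget between learning and estimation as a bandit problem and introduced the adaptive explore-then-commit (AETC) algorithm. Dixon, Gorodetsky, Jakeman, Narayan, and Xu \cite{Dixon} added an optimized exploitation phase. Under a joint linear model and tail assumptions, they proved that their algorithm, AETC-OPT, selects the asymptotically best pilot size and model subset. They also gave analytical and numerical evidence that its MSE is comparable to that of the oracle MLBLUE when the high-fidelity model dominates the cost.

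Subsequent work has studied the error caused by an estimated covariance. Cowen-Breen et al.\ \cite{MultiPPI} showed that a plug-in MLBLUE is asymptotically normal with the oracle variance for a fixed distribution. They also bounded its excess MSE in terms of the covariance error and the smallest eigenvalue of the covariance. Stanley et al.\ \cite{Stanley} observed that flexible estimators deteriorate badly with small pilots, and developed minimax corrections for two Gaussian models. These results leave a basic question unanswered. Is any method within a fixed factor of the oracle MLBLUE \emph{for all distributions}, and how small can that factor be? The question matters because an ensemble may contain rare large discrepancies that no affordable pilot study reveals.

We answer it in the cost regime of \cite{Dixon}, and up to an absolute constant for arbitrary costs. Let $c_0\ge c_1\ge\dots\ge c_n$ be the model costs, and let $\rho=(c_1+\dots+c_n)/c_0$.
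\begin{enumerate}
\item All of the methods above choose their high-fidelity inputs without looking at the low-fidelity outputs there. Every such method has worst-case factor at least $c_0/(\ee c_n)$ (Proposition~\ref{prop:blind}). Single-fidelity MC has factor $c_0/c_n$.
\item An unbiased method with no exploration phase has factor at most $n+1$, whatever the costs. For $\rho\le1$, no unbiased method has factor below $n+1-\rho$, however it explores (Theorem~\ref{thm:price}).
\item Exploration can lower the asymptotic factor for each fixed distribution to any $C\in(1,n+1]$. For $\rho\le1$, the best worst-case factor of an unbiased method then lies between $(n-\rho)C/(C-1)$ and $nC/(C-1)$ (Theorem~\ref{thm:frontier}).
\end{enumerate}
The third statement is our main result. As the high-fidelity cost becomes dominant, it identifies the optimal balance between the asymptotic factor $C$ and the worst-case factor $R$ as the curve
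\[
\frac1C+\frac nR=1 .
\]
Table~\ref{tab:1} compares these guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Pilot & Asymptotic factor & Worst-case factor\\
\midrule
Single-fidelity MC & no & at most $c_0/c_n$ & $c_0/c_n$\\
AETC, AETC-OPT \cite{Xu,Dixon} & yes & problem dependent & at least $c_0/(\ee c_n)$\\
Plug-in MLBLUE \cite{MultiPPI} & yes & $1$ (limiting variance) & at least $c_0/(\ee c_n)$\\
Algorithm~\ref{alg:cascade} & no & at most $n+1$ & at most $n+1$\\
Algorithm~\ref{alg:explore} & yes & at most $C$ & at most $nC/(C-1)$\\
\bottomrule
\end{tabular}
\caption{MSE relative to the oracle MLBLUE, omitting terms that vanish as the budget grows.}
\label{tab:1}
\end{table}

Several ingredients have earlier sources. Using cheap measurements to select expensive ones is two-phase sampling \cite{Neyman}, and it appears in active inference \cite{ZC,Brawand}. Our selection step is a randomized Carath\'eodory reduction, in the tradition of the cube method \cite{DT}, recombination \cite{LL,HOL}, and sub-isotropic rounding \cite{Bansal}. Unbiased quadrature with variance controlled by a regression residual goes back to \cite{EZ}. This step is only a tool here, and we prove the version that we need. Hiding a mean in a rare event is the device of Bahadur and Savage \cite{BS}. Measuring a method by two competing ratios follows the literature on online algorithms with predictions \cite{LV}.

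Section~\ref{sec:background} reviews MLBLUEs, defines the two ratios, and bounds the performance of existing methods. Section~\ref{sec:estimators} constructs the new estimators, and Section~\ref{sec:theory} states their guarantees with the corresponding lower bounds. Section~\ref{sec:examples} evaluates the bounds for the two ensembles in \cite{Dixon}. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{MLBLUEs}

Let $n\ge1$, and let $Q=(Q_0,\dots,Q_n)$ be the model outputs at a common random input. The target is $\mu_0=\E Q_0$. We write $\cP$ for the set of all laws $P$ of $Q$ with finite second moments and $\Var Q_0>0$. Singular covariance matrices are allowed. The costs $c_0\ge\dots\ge c_n>0$ are deterministic and known. For $T\subseteq[n]_+=\{0,\dots,n\}$, put
\[
c_T=\sum_{i\in T}c_i,\qquad \cex=c_{[n]_+},\qquad \rho=\frac{\cex}{c_0}-1 .
\]
The quantity $1+\rho$ is the bound on the loss from uniform exploration obtained in \cite{Dixon}.

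Let $x_0,\dots,x_n$ be the coordinate functions on $\mathbb R^{n+1}$, and let $\cL_T$ be the space of affine functions of $(x_i)_{i\in T}$. We abbreviate $\cL=\cL_{[n]_+}$ and $\cL_{>i}=\cL_{\{i+1,\dots,n\}}$, so that $\cL_{>n}$ consists of the constants. The norm $\|\cdot\|$ is that of $L^2(P)$.

A \emph{decomposition} is a family $f_T\in\cL_T$, indexed by nonempty $T$, such that $x_0-\sum_Tf_T$ is a constant function. Adding that constant to independent averages of the $f_T$, each over $m_T$ samples, gives a linear unbiased estimator of $\mu_0$. Its cost is $\sum_Tc_Tm_T$ and its variance is $\sum_T\Var[f_T(Q)]/m_T$. The MLBLUE uses the best decomposition for the given allocation \cite{SU}. With the convention $0/0=0$, the Cauchy--Schwarz inequality gives, for $a_T\ge0$,
\begin{equation}\label{eq:CS}
\Big(\sum_T\sqrt{c_T}\,a_T\Big)^2\le\sum_T\frac{a_T^2}{m_T}\qquad\text{whenever }\sum_Tc_Tm_T\le1,
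\end{equation}
with equality for a unit-cost allocation proportional to $a_T/\sqrt{c_T}$. The oracle MLBLUE with budget $B$ and real sample sizes therefore has MSE $V/B$, where
\begin{equation}\label{eq:V}
V=V(P)=\Big(\min_{(f_T)}\sum_T\sqrt{c_T}\,\|f_T\|\Big)^2 .
\end{equation}
The minimum exists because a seminorm attains its infimum on a finite-dimensional affine space. Integer sample sizes can only increase the oracle's MSE. Note that $c_n\Var Q_0\le V\le c_0\Var Q_0$.

We fix a minimizer $(f_T^*)$ and put $m_T^*=\|f_T^*\|/\sqrt{c_TV}$. Then
\begin{equation}\label{eq:oracle}
\sum_Tc_Tm_T^*=1,\qquad \sum_T\frac{\|f_T^*\|^2}{m_T^*}=V .
\end{equation}
If $m_T^*=0$, then $f_T^*(Q)=0$ almost surely.

\subsection{Procedures and Their Ratios}

Let $Q^{(1)},Q^{(2)},\dots$ be independent copies of $Q$, one for each input. A \emph{procedure with budget $B$} repeatedly selects a model $i$ and an input $j$, pays $c_i$, and observes $Q_i^{(j)}$. Each selection may depend on all earlier observations and on independent random numbers. The total payment never exceeds $B$, and the procedure ends by returning an estimate $\widehat\mu$. Pilot runs are charged like all other runs. As in \cite{Dixon}, arithmetic is not charged. The procedure is \emph{unbiased} if $\E\widehat\mu=\mu_0$ for all $P\in\cP$.

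\begin{definition}
The \emph{ratio} of a procedure $\cA$ with budget $B$ at the law $P$ is
\[
r(\cA,P)=\frac{\E(\widehat\mu-\mu_0)^2}{V(P)/B}.
\]
A family $(\cA_B)$ \emph{attains} a pair $(C,R)$ of positive real numbers if
\[
\sup_{P\in\cP}\limsup_{B\to\infty}r(\cA_B,P)\le C
\qquad\text{and}\qquad
\limsup_{B\to\infty}\sup_{P\in\cP}r(\cA_B,P)\le R .
\]
\end{definition}

The factor $C$ applies once the budget is large enough for the distribution at hand, and that threshold is unknown to the user. The factor $R$ applies beyond a threshold that does not depend on the distribution.

\subsection{Blind Procedures}

Call a procedure \emph{blind} if it runs model $0$ only on inputs at which no model has yet been run. Any method that fixes the group of models for an input before seeing an output there can be implemented in this way, by running model $0$ first. This covers AETC, AETC-OPT, and the plug-in versions of the estimators in \cite{Giles,PWG,GGEJ,SU}, with any stopping rule for the pilot and with or without reuse of its samples.

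\begin{proposition}\label{prop:blind}
Every blind procedure $\cA$, with any budget, satisfies $\sup_{P\in\cP}r(\cA,P)\ge c_0/(\ee c_n)$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. All lower bounds in this paper use sub-Gaussian laws with positive definite covariance that satisfy the linear model of \cite{Dixon} for every subset of low-fidelity models. They therefore persist under those assumptions.

\section{Distribution-Free Estimation}\label{sec:estimators}

Proposition~\ref{prop:blind} shows that the expensive inputs must be selected using the cheap outputs. We run the models in order of increasing cost. Between two models we thin the sample while preserving the weighted means already computed.

\subsection{A Distribution-Free MSE Estimate}

For a probability vector $w$ with finite support $J$, write $w(f)=\sum_{j\in J}w_jf(j)$. If $\cF$ is a linear space of functions containing the constants, the \emph{defect} of $w$ with respect to $\cF$ is $|J|-\dim(\cF|_J)$.

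\begin{lemma}[Thinning]\label{lem:thin}
Suppose that $w$ has defect $k\ge1$. There is a random probability vector $w'$, supported in $J$ and of defect at most $k-1$, such that $\E w'=w$, $w'(g)=w(g)$ for all $g\in\cF$, and
\[
\Var[w'(f)]\le\frac1{k^2}\min_{g\in\cF}w\big((f-g)^2\big)\qquad\text{for every }f:J\to\mathbb R .
\]
Its law depends only on $w$ and $\cF|_J$, and is given by a semidefinite feasibility problem of size polynomial in $|J|$.
\end{lemma}

Let $\cF_0\supseteq\dots\supseteq\cF_n$ be spaces of square-integrable functions, with finite dimensions $d_i$. We require that $\cF_n$ consist of the constants and that the members of $\cF_i$ depend only on $x_{i+1},\dots,x_n$. The \emph{linear features} are $\cF_i=\cL_{>i}$, for which $d_i=n-i+1$. A function $f$ on $\mathbb R^{n+1}$ is identified with the function $j\mapsto f(Q^{(j)})$ on inputs.

\begin{algo}[Thinning cascade]\label{alg:cascade}
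The data are real numbers $0<m_0\le\dots\le m_n$ and feature spaces $\cF_i$. Put $K_i=\lceil m_i-\frac12\rceil$.
\begin{enumerate}
\item Draw $K_n+1$ fresh inputs, give them equal weights $w$, and run model $n$ on them.
\item For $i=n-1,\dots,0$:
\begin{enumerate}
\item For $k=K_{i+1},\dots,K_i+1$ in decreasing order, check whether the defect of $w$ with respect to $\cF_i$ equals $k$. If so, replace $w$ by the vector $w'$ of Lemma~\ref{lem:thin} and discard the inputs of weight zero.
\item Run model $i$ on the remaining inputs.
\end{enumerate}
\item Return $w$ and the estimate $w(x_0)$.
\end{enumerate}
\end{algo}

Every model has been run on the surviving inputs, so $w(f)$ is available for any function $f$ of the outputs. Put $D_i(f)=\min_{g\in\cF_i}\|f-g\|$. These numbers are nondecreasing in $i$. We use the conventions $D_{-1}=0$ and $1/m_{n+1}=0$.

\begin{proposition}\label{prop:cascade}
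Algorithm~\ref{alg:cascade} runs model $i$ at most $m_i+d_i+\frac12$ times. For every $f\in L^2(P)$, we have $\E w(f)=\E f(Q)$ and
\begin{equation}\label{eq:cascade}
\Var[w(f)]\le\sum_{i=0}^n\frac{D_i(f)^2-D_{i-1}(f)^2}{m_i}
=\sum_{i=0}^n\Big(\frac1{m_i}-\frac1{m_{i+1}}\Big)D_i(f)^2 .
\end{equation}
For linear features, integer $m_i$, and $f=x_0$, the right-hand side is the variance of the oracle MLBLUE for the nested design that runs model $i$ on the first $m_i$ inputs.
\end{proposition}

Both statements are proved in Appendix~\ref{app:cascade}. With linear features, the cost exceeds $\sum_ic_im_i$ by less than
\[
H=(n+2)\cex ,
\]
which is what AETC-OPT spends on its initial batch of samples. At this price, a nested design needs no covariance information for its weights. The difficulty that remains is the allocation.

\subsection{An Algorithm with Exploration}

We now use a pilot study to imitate the oracle allocation, which need not be nested. Each fitted function is applied only on a region where the pilot controls its size. A cascade integrates everything that is left. The size of the region is randomized, which makes the error from this truncation small uniformly in $P$.

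\begin{algo}[Cascade with exploration]\label{alg:explore}
The data are $B$ and $C\in(1,n+1]$. Put
\begin{gather*}
R=\frac{nC}{C-1},\qquad \theta=1-\frac CR\in[0,1),\qquad q=\lceil B^{1/4}\rceil,\qquad \delta=(\log q)^{-1/2},\\
B'=B-\cex\big(q+q^3+(n+3)2^{n+1}\big).
\end{gather*}
The budget is assumed large enough that $q\ge3$ and $B'>0$.
\begin{enumerate}
\item \emph{First pilot.} Draw $q$ joint samples $X_1,\dots,X_q$ of $Q$, and put $|f|_1^2=q^{-1}\sum_lf(X_l)^2$. Independently, draw $U$ uniformly from $[0,1]$ and set $M=q^U$. Define
\[
A_T=\{x:\ f(x)^2\le M|f|_1^2\ \text{ for all }f\in\cL_T\},\qquad A=A_{[n]_+}.
\]
\item \emph{Second pilot.} Draw $q^3$ further joint samples $X_l'$, and put
\[
|f|_2^2=q^{-3}\sum_l(f^2\one_A)(X_l')+\delta|f|_1^2 .
\]
\item \emph{Allocation.} Choose a decomposition $(\widehat f_T)$ that minimizes $\sum_T\sqrt{c_T}\,|f_T|_2$, breaking ties by the Euclidean norm of the coefficients. Call the minimum $\widehat V^{1/2}$, and set
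\[
\widehat m_T=\frac{|\widehat f_T|_2}{(c_T\widehat V)^{1/2}},\qquad h_T=\widehat f_T\one_{A_T},\qquad h=\sum_Th_T .
\]
\item \emph{Exploitation.} Let $\bar h_T$ be the average of $h_T$ over $\lceil\theta B'\widehat m_T/C\rceil$ fresh samples of the group $T$. An empty average is zero.
\item \emph{Cascade.} Run Algorithm~\ref{alg:cascade} on fresh inputs with
\[
m_i=\frac{B'}{Rc_i},\qquad \cF_i=\cL_{>i}+\sum_{T\subseteq\{i+1,\dots,n\}}\one_{A_T}\cL_T .
\]
\item Return $\widehat\mu=w(x_0-\theta h)+\theta\sum_T\bar h_T$.
\end{enumerate}
\end{algo}

Membership in $A_T$ depends only on the models in $T$, so steps 4 and 5 use only available outputs. Also, $A\subseteq A_T$ for all $T$, and $A_\emptyset=\mathbb R^{n+1}$ because $M\ge1$.

\section{Theoretical Analysis}\label{sec:theory}

Throughout the lower bounds, $\chi=1$ for unbiased procedures and $\chi=\ee$ for arbitrary procedures.

\subsection{The Price of Unknown Covariance}

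Define the effective number of models by
\[
\kappa=\min_{0\le j\le n}\Big(\frac{c_0}{c_j}+n-j\Big)\le n+1 .
\]

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(i)] For every $B>H$, there is an unbiased procedure with budget $B$ and no pilot samples such that
\[
\E(\widehat\mu-\mu_0)^2\le\frac{\kappa\,V(P)}{B-H}\qquad\text{for all }P\in\cP .
\]
The bound with $n+1$ in place of $\kappa$ is achieved by Algorithm~\ref{alg:cascade} with linear features and $m_i=(B-H)/((n+1)c_i)$.
\item[(ii)] Every procedure $\cA$, with any budget, satisfies $\sup_Pr(\cA,P)\ge\kappa/(2\chi)$. If $\rho\le1$, it also satisfies
\[
\sup_{P\in\cP}r(\cA,P)\ge\frac{n+1-\rho}{\chi}.
\]
\end{enumerate}
\end{theorem}

When the high-fidelity cost dominates, it is therefore asymptotically minimax among unbiased procedures to give each model an equal share of the budget and not to explore. The oracle in this comparison may use any of the $2^{n+1}-1$ model groups.

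The weights in (i) are positive, sum to one, and are fixed before model $0$ is run. The same runs thus serve every square-integrable output of the high-fidelity simulation, such as the indicator of a failure event. Each output is estimated within the stated factor of its own oracle.

\subsection{The Optimal Balance of Exploration and Exploitation}

\begin{theorem}\label{thm:frontier}
\begin{enumerate}
\item[(i)] Let $1<C\le n+1$ and $1/C+n/R=1$. Algorithm~\ref{alg:explore} respects the budget, is unbiased, and attains $(C,R)$. More precisely, for all $P\in\cP$ and $B\ge B_0$, its ratio is at most
\begin{equation}\label{eq:main}
C+(R-C)\,\tau_B(P)+K(\log B)^{-1/4}.
\end{equation}
Here $B_0$ and $K$ depend only on $n$, $C$, and the costs. The quantity
\[
\tau_B(P)=\frac1V\,\E\sum_T\frac{\|f_T^*\one_{A^c}\|^2}{m_T^*}
\]
lies in $[0,1]$ and tends to zero as $B\to\infty$ for each $P\in\cP$.
\item[(ii)] If $\rho\le1$ and a family of procedures attains $(C,R)$, then
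\begin{equation}\label{eq:converse}
\frac1C+\frac{n-\rho}{\chi R}\le1 .
\end{equation}
For arbitrary costs with $c_n<c_0$, no family attains $(1,R)$ with $R$ finite.
\end{enumerate}
\end{theorem}

The number $\tau_B(P)$ is the share of the oracle variance carried by outcomes that the pilot failed to cover. As it moves from $0$ to $1$, the bound \eqref{eq:main} moves from $C$ to $R$.

Part (i) gives an MSE arbitrarily close to that of the oracle MLBLUE, asymptotically, with the pilot charged and with no linear model or tail assumption. Part (ii) shows that the last step to the oracle is impossible to take safely. Any method that is asymptotically as good as the oracle for each distribution has an unbounded worst-case ratio.

\subsection{A Finite-Budget Version}

For nested designs, the same balance can be achieved without a remainder term. Let $0<u_0\le\dots\le u_n$ satisfy $\sum_ic_iu_i=1$. The oracle variance of this allocation is
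\[
V_u(P)=\sum_{i=0}^n\frac{D_i(x_0)^2-D_{i-1}(x_0)^2}{u_i},
\]
where the $D_i$ refer to the linear features. The vector $u$ may come from prior knowledge or from an independent pilot of any quality. In the latter case the next statement holds conditionally, with $B$ the remaining budget.

\begin{corollary}\label{cor:finite}
Let $1<C\le n+1$, $1/C+n/R=1$, and $B>H$. Algorithm~\ref{alg:cascade} with linear features and $m_i=(B-H)\max\{u_i/C,\ 1/(Rc_i)\}$ respects the budget $B$, is unbiased, and satisfies
\[
\E(\widehat\mu-\mu_0)^2\le\frac{\min\{C\,V_u(P),\ R\,V(P)\}}{B-H}\qquad\text{for all }P\in\cP .
\]
\end{corollary}

The upper bounds of this section are proved in Appendices~\ref{app:price} and \ref{app:frontier}, and the lower bounds in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

Our bounds depend only on the costs, so they can be evaluated before any model is run. Table~\ref{tab:2} does this for the two ensembles in \cite{Dixon}. The elasticity models have costs $4096,64,16,4,1$. The thirteen ice-sheet models have $c_0=15489.2$, $c_{12}=20.2$, and total low-fidelity cost $11287.03$. The entries are worst cases over all distributions with these costs. They are not simulation results, and they do not conflict with the good performance of AETC-OPT on the particular distributions in \cite{Dixon}.

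\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & Elasticity & Ice sheet\\
\midrule
Number $n$ of low-fidelity models & $4$ & $12$\\
Cost ratio $\rho$ & $0.021$ & $0.729$\\
Worst-case factor of any blind procedure & $\ge1506$ & $\ge282$\\
Best worst-case factor of an unbiased procedure & $[4.97,\,5]$ & $[12.27,\,13]$\\
The same, subject to $C=1.25$ & $[19.89,\,20]$ & $[56.35,\,60]$\\
\bottomrule
\end{tabular}
\caption{Large-budget consequences of Proposition~\ref{prop:blind} and Theorems~\ref{thm:price} and \ref{thm:frontier}.}
\label{tab:2}
\end{table}

\section{Conclusion}

When the high-fidelity model dominates the cost, an unknown covariance costs unbiased multi-fidelity estimation a worst-case factor equal to the number of models. Exploration improves the asymptotic factor only by worsening the worst-case factor, along the curve $1/C+n/R=1$. A worst-case factor that is independent of the costs requires high-fidelity inputs to be chosen using the low-fidelity outputs.

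Three questions remain. For biased procedures we have determined the optimal factors only up to $\ee$. The remainder in \eqref{eq:main} decays slowly and the overhead of Algorithm~\ref{alg:explore} is exponential in $n$, so Corollary~\ref{cor:finite} is the more useful statement at moderate budgets. Finally, each thinning step solves a semidefinite program, and large samples will call for a faster implementation.

\appendix

\section{Proofs in Section~\ref{sec:estimators}}\label{app:cascade}

\subsection{Proof of Lemma~\ref{lem:thin}}

Put $u_j=\sqrt{w_j}$ for $j\in J$, so that $u$ is a Euclidean unit vector. The space
\[
\mathcal H=\Big\{y\in\mathbb R^J:\ \sum_ju_jy_jg(j)=0\ \text{ for all }g\in\cF\Big\}
\]
has dimension $k$ and is orthogonal to $u$. If $y\in\mathcal H$ and $u+y\ge0$, then $w'_j=u_j(u_j+y_j)$ defines a probability vector that agrees with $w$ on $\cF$. In particular, the set
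\[
\partial=\{y\in\mathcal H:\ \min_j(u_j+y_j)=0\}
\]
is compact. It is nonempty because every nonzero vector in $\mathcal H$ has a negative coordinate. We claim that there is a random $y\in\partial$ with
\begin{equation}\label{eq:step}
\E y=0,\qquad \E yy^\top\preceq k^{-2}I,
\end{equation}
where all operators act on $\mathcal H$.

Suppose not. The compact set $\operatorname{conv}\{(y,yy^\top):y\in\partial\}$ can then be strictly separated from the closed convex set $\{(0,S):S\preceq k^{-2}I\}$. This gives $\ell\in\mathcal H$ and a symmetric $\Gamma$ with
\[
\min_{y\in\partial}\big(\ell^\top y+y^\top\Gamma y\big)>\sup_{S\preceq k^{-2}I}\tr(\Gamma S).
\]
The supremum is finite, so $\Gamma\succeq0$ and the supremum equals $k^{-2}\tr\Gamma$. The strict inequality survives the addition of a small multiple of $I$ to $\Gamma$, so we may assume $\Gamma\succ0$. Put $z=-\frac12\Gamma^{-1}\ell$ and $t=k^{-2}\tr\Gamma+z^\top\Gamma z$. The ellipsoid
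\[
\{y\in\mathcal H:(y-z)^\top\Gamma(y-z)\le t\}=\{y\in\mathcal H:\ell^\top y+y^\top\Gamma y\le k^{-2}\tr\Gamma\}
\]
contains $0$, is connected, and does not meet $\partial$. Hence every coordinate of $u+y$ is positive on it. Let $p_j$ be the orthogonal projection of the $j$th coordinate vector onto $\mathcal H$. Minimizing $y_j$ over the ellipsoid gives
\[
u_j+z_j>\big(t\,p_j^\top\Gamma^{-1}p_j\big)^{1/2}.
\]
We square, sum over $j$, and use $u\perp z$ to obtain
\[
1+|z|^2>t\,\tr\Gamma^{-1}=\frac{\tr\Gamma\,\tr\Gamma^{-1}}{k^2}+(z^\top\Gamma z)\tr\Gamma^{-1}\ge1+|z|^2 .
\]
This contradiction proves \eqref{eq:step}.

The corresponding $w'$ has mean $w$. For $g\in\cF$ we have $w'(f)-w(f)=\sum_jy_ju_j(f-g)(j)$, so the variance bound follows from \eqref{eq:step}. The defect is the dimension of the space of signed measures on the support that annihilate $\cF$. This space for $w'$ is contained in the one for $w$. The inclusion is strict, because $w'-w$ is nonzero at a point outside the support of $w'$. Thus the defect decreases.

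It remains to describe the law. Replace $y$ by its conditional mean given the first index $j$ with $u_j+y_j=0$. This preserves membership in $\partial$ and, by Jensen's inequality, preserves \eqref{eq:step}. We may therefore use one atom $y^j$ for each $j$, with probability $\pi_j$. In the variables $\pi_j$ and $v^j=\pi_jy^j\in\mathcal H$, the conditions are
\[
\sum_j\pi_j=1,\quad \sum_jv^j=0,\quad \pi_ju+v^j\ge0,\quad \pi_ju_j+v^j_j=0,\quad
\begin{pmatrix}k^{-2}I&\mathbf v\\ \mathbf v^\top&\operatorname{diag}\pi\end{pmatrix}\succeq0,
\]
where $\mathbf v$ has columns $v^j$. This is a semidefinite feasibility problem. Its least-norm solution is a semialgebraic, and hence measurable, function of the weights and feature values. \qed

\subsection{Proof of Proposition~\ref{prop:cascade}}

The initial defect is $K_n$, and enlarging the feature space cannot increase the defect. By induction, the defect is at most $k$ before round $k$ and at most $k-1$ after it. Model $i$ is therefore run at most $K_i+d_i\le m_i+d_i+\frac12$ times.

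Condition on the full output vectors of all the inputs drawn, including their unobserved coordinates. By Lemma~\ref{lem:thin}, the successive weight vectors form a martingale. Consequently $\E w(\varphi)=\E\varphi(Q)$ in every round, for every integrable $\varphi$. Taking $\varphi=f$ proves unbiasedness. Next take $\varphi=(f-g)^2$, where $g$ is a best $L^2(P)$ approximation to $f$ in $\cF_i$. This shows that the increment of $w(f)$ in a round $k$ with $K_i<k\le K_{i+1}$ has second moment at most $D_i(f)^2/k^2$. The increments are orthogonal to each other and to the initial average. Writing $D_i=D_i(f)$, we get
\[
\Var[w(f)]\le\frac{D_n^2}{K_n+1}+\sum_{i=0}^{n-1}D_i^2\sum_{k=K_i+1}^{K_{i+1}}\frac1{k^2}.
\]
Put $a_i=(K_i+\frac12)^{-1}\le1/m_i$. Since $k^{-2}\le(k-\frac12)^{-1}-(k+\frac12)^{-1}$, the right-hand side is at most
\[
a_nD_n^2+\sum_{i<n}(a_i-a_{i+1})D_i^2=\sum_{i=0}^na_i(D_i^2-D_{i-1}^2).
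\]
The differences $D_i^2-D_{i-1}^2$ are nonnegative, and \eqref{eq:cascade} follows.

For the last assertion, successive orthogonal projections give $x_0=\mu_0+\sum_{i=0}^ng_i$. Here $g_i\in\cL_{\{i,\dots,n\}}$ is orthogonal to $\cL_{>i}$, and $\|g_i\|^2=D_i^2-D_{i-1}^2$. The estimator $\mu_0+\sum_im_i^{-1}\sum_{j\le m_i}g_i(Q^{(j)})$ is linear and unbiased, since its constant terms cancel. Its variance is the right-hand side of \eqref{eq:cascade}. Any other linear unbiased estimator on this design differs from it by $\sum_jz_j(Q^{(j)})$, where $\sum_jz_j=0$ and $z_j\in\cL_{>i}$ for $j>m_i$. The covariance of this difference with our estimator is
\[
\sum_i\frac1{m_i}\sum_{j\le m_i}\langle g_i,z_j\rangle=-\sum_i\frac1{m_i}\sum_{j>m_i}\langle g_i,z_j\rangle=0 .
\]
Our estimator therefore has minimal variance. \qed

\section{Proofs of Theorem~\ref{thm:price}(i) and Corollary~\ref{cor:finite}}\label{app:price}

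For given feature spaces, put $c_{n+1}=0$ and define the seminorm
\[
\|f\|_c=\Big(\sum_{i=0}^n(c_i-c_{i+1})D_i(f)^2\Big)^{1/2}.
\]
It vanishes on constants. By \eqref{eq:cascade},
\begin{equation}\label{eq:equal}
\Var[w(f)]\le\|f\|_c^2/b\qquad\text{if }m_i=b/c_i\text{ for all }i .
\end{equation}
Let $T$ be a group and $t=\min T$. Suppose that $t=0$ or $f\in\cF_{t-1}$. Then $D_i(f)=0$ for $i<t$, and $D_i(f)\le\|f\|$ for all $i$, so
\begin{equation}\label{eq:group}
\|f\|_c\le\sqrt{c_t}\,\|f\|\le\sqrt{c_T}\,\|f\| .
\end{equation}
For linear features this applies to each $f_T^*$. The triangle inequality and \eqref{eq:V} give
\begin{equation}\label{eq:dominate}
\|x_0\|_c\le\sum_T\sqrt{c_T}\,\|f_T^*\|=\sqrt V .
\end{equation}
Take $b=(B-H)/(n+1)$. The cost is at most $(n+1)b+H=B$, and the variance is at most $V/b$.

To obtain the factor $\kappa$, let $j$ attain the minimum in its definition, and discard models $1,\dots,j$. Run the cascade on the remaining models with $m_0=b/c_j$ and $m_i=b/c_i$ for $i>j$, where $b=(B-H)/\kappa$. The cost is at most $\kappa b+H=B$. The features available before model $0$ is run are now $\cL_{>j}$. With $D_i$ still referring to the full ensemble, \eqref{eq:cascade} bounds the variance by
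\[
\frac1b\sum_{i\ge j}(c_i-c_{i+1})D_i(x_0)^2\le\frac{\|x_0\|_c^2}b\le\frac Vb .
\]
This proves Theorem~\ref{thm:price}(i).

For the corollary, note that $C\le R$. The convex function $p\mapsto\sum_{i=0}^n\max\{p_i/C,1/R\}$ thus equals $1/C+n/R=1$ at each vertex of the probability simplex. Evaluating it at $p_i=c_iu_i$ shows that $\sum_ic_im_i\le B-H$. The first sum in \eqref{eq:cascade} is nonincreasing in each $m_i$. Bounding $m_i$ below by either term of the maximum, and using \eqref{eq:dominate} for the second, gives the two estimates. \qed

\section{Proof of Theorem~\ref{thm:frontier}(i)}\label{app:frontier}

The constants in $O(\cdot)$ depend only on $n$, $C$, and the costs.

\medskip\noindent\textbf{Step 1: Budget and conditional variance.}
We have $\sum_Tc_T\widehat m_T\le1$ and $d_i\le(n+1)2^{n+1}$. The amount $B-B'$ therefore covers the pilots, the rounding in step 4, and the overhead of the cascade. The remaining cost is at most
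\[
\frac{\theta B'}C+\frac{(n+1)B'}R=B'\Big(\frac1C+\frac nR\Big)=B' .
\]
If $\widehat m_T=0$, then $|\widehat f_T|_1=0$, and $h_T$ vanishes identically by the definition of $A_T$. Given the pilots and $M$, the functions $h_T$ are fixed and bounded, and the samples in steps 4 and 5 are independent. Hence $\widehat\mu$ is conditionally unbiased. By \eqref{eq:equal},
\begin{equation}\label{eq:split}
B'\,\E(\widehat\mu-\mu_0)^2\le R\,\E\|x_0-\theta h\|_c^2+\theta C\,\E\sum_T\frac{\|h_T\|^2}{\widehat m_T}.
\end{equation}
We show below that the right-hand side is finite, so $\widehat\mu$ is also unconditionally unbiased.

\medskip\noindent\textbf{Step 2: The truncation error.}
Put $\zeta=M\,P(A^c)$, which is a function of the first pilot and $M$. The definition of $A_T$ gives
\begin{equation}\label{eq:shell}
\|f(\one_{A_T}-\one_A)\|^2\le\zeta\,|f|_1^2\qquad\text{for all }f\in\cL_T .
\end{equation}
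We claim that every deterministic $f\in\cL$ satisfies
\begin{equation}\label{eq:zeta}
\E\big[\zeta\,|f|_1^2\big]\le2(n+2)\,\delta^2\|f\|^2 .
\end{equation}
The proof uses the exchangeability of leverage scores, as in the leave-one-out analysis of \cite{FW}. Let $X_{q+1}$ be an independent copy of $Q$, and put
\[
\lambda=\sup\{g(X_{q+1})^2:\ g\in\cL,\ |g|_1\le1\}\in[1,\infty].
\]
Then $X_{q+1}\notin A$ exactly when $\lambda>M$. The density of $M$ at $t\in[1,q]$ is $1/(t\log q)$. Averaging over $M$ alone therefore gives
\[
\E_M\big[M\one_{\{\lambda>M\}}\big]\le\delta^2\min\{\lambda,q\}.
\]
The leverage scores $\ell_j=\sup_{g\in\cL}g(X_j)^2/\sum_{l\le q+1}g(X_l)^2$ are the diagonal entries of an orthogonal projection of rank at most $n+2$. Thus $\sum_j\ell_j\le n+2$. Moreover, $\ell_{q+1}=\lambda/(\lambda+q)\ge\min\{\lambda,q\}/(2q)$, where the fraction is $1$ if $\lambda=\infty$. By exchangeability,
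\[
\E\big[\zeta|f|_1^2\big]\le2\delta^2\,\E\Big[\ell_{q+1}\sum_{l\le q+1}f(X_l)^2\Big]
\le2\delta^2\,\frac{n+2}{q+1}\,\E\sum_{l\le q+1}f(X_l)^2 ,
\]
which is \eqref{eq:zeta}.

\medskip\noindent\textbf{Step 3: The second pilot.}
Functions in $\cL$ with $|f|_1=0$ vanish on $A$. Let $\phi$ be a vector of functions forming a $|\cdot|_1$-orthonormal basis of $\cL$ modulo these functions. On $A$, the squared Euclidean length of $\phi(x)$ is at most $M\le q$. Let $\Delta$ be the Frobenius distance between the second-pilot average of $\phi\phi^\top\one_A$ and its $P$-mean. Then
\begin{equation}\label{eq:Delta}
\Big|\,|f|_2^2-\delta|f|_1^2-\|f\one_A\|^2\Big|\le\Delta|f|_1^2\quad\text{for all }f\in\cL,
\qquad \E[\Delta^2\mid X_1,\dots,X_q,M]\le\frac{q^2}{q^3}=\frac1q .
\end{equation}
Define
\[
W=\sum_T\frac{|f_T^*|_1^2}{m_T^*},\qquad V_A=\sum_T\frac{\|f_T^*\one_A\|^2}{m_T^*}\le V .
\]
By \eqref{eq:oracle}, $\E W=V$ and $\E V_A=(1-\tau_B)V$. Applying \eqref{eq:zeta} to the constant $1$ and to each $f_T^*$ gives $\E\zeta=O(\delta^2)$ and $\E[\zeta W]=O(\delta^2)V$. The decomposition $(f_T^*)$ competes in step 3 of the algorithm, so \eqref{eq:CS} and \eqref{eq:Delta} yield
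\[
\widehat V\le\sum_T\frac{|f_T^*|_2^2}{m_T^*}\le V_A+(\Delta+\delta)W .
\]
The variables $\zeta$, $W$, and $V_A$ are functions of the first pilot and $M$. We condition on these, apply \eqref{eq:Delta}, and use $q^{-1/2}=O(\delta^2)$ to obtain
\begin{equation}\label{eq:Vhat}
\E\widehat V\le\E V_A+O(\delta)V,\qquad \E\big[(\Delta+\zeta)\widehat V\big]=O(\delta^2)V .
\end{equation}

\medskip\noindent\textbf{Step 4: The exploitation term.}
By \eqref{eq:shell}, \eqref{eq:Delta}, and the inequality $\delta|f|_1^2\le|f|_2^2$,
\[
\|h_T\|^2\le\|\widehat f_T\one_A\|^2+\zeta|\widehat f_T|_1^2\le\Big(1+\frac{\Delta+\zeta}\delta\Big)|\widehat f_T|_2^2 .
\]
Since $\sum_T|\widehat f_T|_2^2/\widehat m_T=\widehat V$, it follows from \eqref{eq:Vhat} that
\begin{equation}\label{eq:exploit}
\E\sum_T\frac{\|h_T\|^2}{\widehat m_T}\le\E V_A+O(\delta)V .
\end{equation}

\medskip\noindent\textbf{Step 5: The cascade term.}
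We compare $h$ with $h^*=\sum_Tf_T^*\one_{A_T}$. Up to a constant, $x_0-\theta h^*$ equals $\sum_Tf_T^*(1-\theta\one_{A_T})$. The choice of features makes \eqref{eq:group} applicable to each summand. Since $0\le1-\theta\one_{A_T}\le1-\theta\one_A$, inequality \eqref{eq:CS} gives
\begin{equation}\label{eq:hstar}
\|x_0-\theta h^*\|_c^2\le\sum_T\frac{\|f_T^*(1-\theta\one_A)\|^2}{m_T^*}=V-(2\theta-\theta^2)V_A .
\end{equation}

Now put $g_T=\widehat f_T-f_T^*$. These functions need not be small, but their sum is constant. Fix $i$, let $S=\{i+1,\dots,n\}$, and put $G=\sum_{\min T\le i}g_T$. Up to a constant, $G$ equals $-\sum_{T\subseteq S}g_T$, so $G\in\cL_S$. Hence $\cF_i$ contains $G\one_{A_S}$, and it also contains $g_T\one_{A_T}$ for every $T\subseteq S$. Subtracting these functions from $h-h^*$ and applying \eqref{eq:shell}, we find
\[
D_i(h-h^*)\le\Big\|\sum_{\min T\le i}g_T(\one_{A_T}-\one_A)-G(\one_{A_S}-\one_A)\Big\|
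\le2\sqrt\zeta\sum_{\min T\le i}|g_T|_1 .
\]
Minkowski's inequality in $i$, with weights $c_i-c_{i+1}$, and \eqref{eq:CS} now give
\[
\|h-h^*\|_c\le2\sqrt\zeta\sum_T\sqrt{c_T}\,|g_T|_1\le2\sqrt\zeta\Big(\big(\widehat V/\delta\big)^{1/2}+W^{1/2}\Big).
\]
By Step 3, $\E\|h-h^*\|_c^2=O(\delta)V$. Together with \eqref{eq:hstar} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:casterm}
\E\|x_0-\theta h\|_c^2\le V-(2\theta-\theta^2)\E V_A+O(\sqrt\delta)V .
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
Our choice of $\theta$ satisfies $R(2\theta-\theta^2)-\theta C=R-C$. Substituting \eqref{eq:exploit} and \eqref{eq:casterm} into \eqref{eq:split} gives
\[
B'\,\E(\widehat\mu-\mu_0)^2\le RV-(R-C)\E V_A+O(\sqrt\delta)V=\big(C+(R-C)\tau_B+O(\sqrt\delta)\big)V .
\]
Since $B/B'=1+O(B^{-1/4})$ and $\sqrt\delta=O((\log B)^{-1/4})$, this proves \eqref{eq:main}.

Finally, fix $P$ and let $Q$ be independent of $A$. We have $\tau_B=\E[F(Q)\one_{\{Q\notin A\}}]$ for the fixed integrable function $F=V^{-1}\sum_{m_T^*>0}(f_T^*)^2/m_T^*$. Since $M\ge1$, we also have $\PP(Q\notin A)\le\E\zeta\to0$. Hence $\tau_B\to0$. \qed

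\section{Proofs of the Lower Bounds}\label{app:lower}

We label the inputs in order of first use, so a procedure involves at most $B/c_n$ of them. We will use the elementary fact that, for $\nu\ge0$,
\begin{equation}\label{eq:elem}
\sup_{0<p<1}p(1-p)^{\nu-1}\ge\frac1{\ee\nu}.
\end{equation}
For $\nu>1$ take $p=1/\nu$, and for $\nu\le1$ let $p\to1$. The supremum is infinite when $\nu<1$.

Let $Z_0,\dots,Z_n$ be independent standard normal variables. For $\mu\in\mathbb R$ and $\eta>0$, let $P_{\mu,\eta}$ be the law of
\[
Q_l=Z_l\quad(0<l<n),\qquad Q_n=\mu+Z_n,\qquad Q_0=Q_n+\eta Z_0 .
\]
For small $\eta$, the oracle spends almost its whole budget on model $n$. The next lemma shows that a procedure with a bounded worst-case ratio must keep paying for the other models as well.

\begin{lemma}\label{lem:floor}
Suppose that $\cA$ has budget $B$ and $\sup_Pr(\cA,P)\le R<\infty$. Let $\nu_i$ be its expected number of runs of model $i$ under $P_{\mu,\eta}$. Then
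\[
c_0\nu_0\ge\frac B{\chi R},\qquad c_i(\nu_0+\nu_i)\ge\frac B{\chi R}\quad(1\le i\le n).
\]
\end{lemma}

\begin{proof}
Fix $i\in[n]_+$ and $p\in(0,1)$. Let $\xi$ be an independent Bernoulli variable with mean $p$, and let $L$ be large. We perturb $P_{\mu,\eta}$ as follows.
\begin{itemize}
\item If $i=0$, set $Q_0=Q_n+\eta Z_0+L\xi$.
\item If $0<i<n$, set $Q_i=Z_i+L^2\xi$ and $Q_0=Q_n+\eta Z_0+Q_i/L$.
\item If $i=n$, set $Q_n=\mu+Z_n+L\xi$ and $Q_0=Q_n+\eta Z_0$.
\end{itemize}
Call the resulting law $P_L$. In each case $\xi$ affects only models $0$ and $i$, and the target is $\mu_0=\mu+Lp$. For the three cases, use the decompositions
\[
x_0,\qquad (x_0-x_n-x_i/L)+x_n+x_i/L,\qquad (x_0-x_n)+x_n
\]
in \eqref{eq:V}. They give $\limsup_{L\to\infty}V(P_L)/L^2\le c_ip(1-p)$. Under $P_L$, the scaled error $Y=(\widehat\mu-\mu_0)/L$ therefore satisfies
\begin{equation}\label{eq:Y}
\limsup_{L\to\infty}\E Y^2\le\frac{Rc_ip(1-p)}B .
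\end{equation}

Let $P_L'$ be the law obtained by replacing $\xi$ with $0$. It converges to $P_{\mu,\eta}$ in total variation. Run $\cA$ under $P_L$ and $P_L'$ with the same normal variables and the same internal random numbers. Let $N$ be the number of inputs at which the second run evaluates model $0$ or model $i$. Conditionally on the second run, all these inputs have $\xi=0$ with probability $(1-p)^N$. In that case the two runs coincide.

Let $E$ be the event that all these inputs have $\xi=0$ and that $|\widehat\mu|\le\sqrt L$. The number of inputs is bounded, so convergence in total variation gives
\[
\PP(E)\to\pi:=\E_{\mu,\eta}(1-p)^N\qquad(L\to\infty).
\]
Put $\nu=\nu_0$ if $i=0$, and $\nu=\nu_0+\nu_i$ otherwise. Then $\E_{\mu,\eta}N\le\nu$, so $\pi\ge(1-p)^\nu$ and $1-\pi\le p\nu$. On $E$, the variable $Y$ converges uniformly to $-p$.

For an arbitrary procedure, it follows that $\liminf\E Y^2\ge p^2(1-p)^\nu$. By \eqref{eq:Y}, $Rc_i/B\ge p(1-p)^{\nu-1}$ for every $p$. Now \eqref{eq:elem} gives $c_i\nu\ge B/(\ee R)$.

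For an unbiased procedure, $\E Y=0$, and so
\[
(\E[Y\one_E])^2=\operatorname{Cov}(Y,\one_E)^2\le\E Y^2\;\PP(E)(1-\PP(E)).
\]
Letting $L\to\infty$ and using \eqref{eq:Y} gives $p^2\pi^2\le(Rc_ip/B)\,\pi\,p\nu$. Thus $c_i\nu\ge\pi B/R$. As $p\to0$, $\pi$ tends to $1$, which finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(ii)}

Let $R=\sup_Pr(\cA,P)$, which we may assume finite. Apply Lemma~\ref{lem:floor} to $P_{0,1}$ and put $y=\chi Rc_0\nu_0/B\ge1$. The budget constraint $\sum_ic_i\nu_i\le B$ then gives
\[
\chi R\ge y+\sum_{i=1}^n\Big(1-\frac{yc_i}{c_0}\Big)_+ .
\]
If $\rho\le1$, the right-hand side is at least $n+y(1-\rho)\ge n+1-\rho$. For general costs, let $j\ge0$ be the largest index with $c_j\ge c_0/(2y)$. Then $y\ge c_0/(2c_j)$, and each summand with $i>j$ is at least $\frac12$. Hence $\chi R\ge\frac12(c_0/c_j+n-j)\ge\kappa/2$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}(ii)}

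Fix $\eta>0$ and the prior density $\gamma(\mu)=\cos^2(\pi\mu/2)$ on $[-1,1]$. Its Fisher information $I(\gamma)$ is finite. Let $\bar\nu_i$ be the $\gamma$-average of the expected number of runs of model $i$ made by $\cA_B$ under $P_{\mu,\eta}$.

Reveal $Q_n$ to the procedure whenever it runs model $0$. All its observations can then be generated from the revealed values of $Q_n$ and from variables whose law does not depend on $\mu$. The procedure is thus a randomized sequential estimator of the mean of $N(\mu,1)$, with a bounded stopping time. By Wald's identity, the Fisher information $I(\mu)$ of this experiment is the expected number of revealed values, which is at most $\nu_0+\nu_n$. The van Trees inequality \cite{GL} bounds the $\gamma$-averaged MSE below by $(\int I(\mu)\gamma(\mu)\,d\mu+I(\gamma))^{-1}$. Hence
\begin{equation}\label{eq:vT}
\int\MSE(\cA_B,P_{\mu,\eta})\,\gamma(\mu)\,d\mu\ge\frac1{\bar\nu_0+\bar\nu_n+I(\gamma)} .
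\end{equation}

By \eqref{eq:V}, $V(P_{\mu,\eta})\le v_\eta:=(\sqrt{c_n}+\eta\sqrt{c_0+c_n})^2$. Since the family attains $(C,R)$, the quantity $B\cdot\MSE(\cA_B,P_{\mu,\eta})$ is at most $(R+1)v_\eta$ for all $\mu$ once $B$ is large. For each $\mu$, its upper limit is at most $Cv_\eta$. The reverse Fatou lemma and \eqref{eq:vT} give
\[
\liminf_{B\to\infty}\frac{\bar\nu_0+\bar\nu_n}B\ge\frac1{Cv_\eta}.
\]
Consider the budget shares $c_i\bar\nu_i/B$. Pass to a subsequential limit as $B\to\infty$, and then to another as $\eta\to0$, noting that $v_\eta\to c_n$. The limits $s_i\ge0$ satisfy $\sum_is_i\le1$. By Lemma~\ref{lem:floor} and the last display, they also satisfy
\[
s_0\ge\frac1{\chi R},\qquad s_i+\frac{c_i}{c_0}s_0\ge\frac1{\chi R}\quad(0<i<n),\qquad s_n+\frac{c_n}{c_0}s_0\ge\frac1C .
\]
If $\rho\le1$, summation gives
\[
1\ge(1-\rho)s_0+\frac{n-1}{\chi R}+\frac1C\ge\frac{n-\rho}{\chi R}+\frac1C ,
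\]
which is \eqref{eq:converse}. For arbitrary costs, we still have $1\ge s_0+s_n\ge1/C+(1-c_n/c_0)/(\chi R)$. This excludes $C=1$ when $c_n<c_0$. \qed

\subsection{Proof of Proposition~\ref{prop:blind}}

Suppose that $R=\sup_Pr(\cA,P)$ is finite. Let $\xi$ be Bernoulli with mean $p$, and let $P_\pm$ be the two laws given by
\[
Q_l=Z_l\quad(0<l<n),\qquad Q_n=Z_n+L^2\xi,\qquad Q_0=Z_0\pm Q_n/L .
\]
Their targets are $\pm Lp$, and $\limsup_{L\to\infty}V(P_\pm)/L^2\le c_np(1-p)$.

We may supply a blind procedure with inputs from two independent streams. The first contains the inputs whose first evaluation uses model $0$, and at most $N=\lfloor B/c_0\rfloor$ of them are used. The second contains all other inputs. It reveals only low-fidelity outputs, which have the same law under $P_+$ and $P_-$.

With probability $(1-p)^N$, the first $N$ inputs of the first stream all have $\xi=0$. Given this event, the total variation distance between the laws of $\widehat\mu$ under $P_+$ and $P_-$ tends to zero as $L\to\infty$. For every real $t$, we have $\frac12(t-Lp)^2+\frac12(t+Lp)^2\ge L^2p^2$. The average of the two MSEs is therefore at least $(1-o(1))(1-p)^NL^2p^2$. Letting $L\to\infty$ gives $Rc_n/B\ge p(1-p)^{N-1}$ for every $p$. By \eqref{eq:elem}, $R\ge B/(\ee Nc_n)\ge c_0/(\ee c_n)$. \qed

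\end{document}
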